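\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Attainable Regret for Bandits with Diverging Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential decision problem is intuitively easy when the cumulative losses of the actions move apart. With full information, the AdaHedge algorithm turns such divergence into constant regret. We determine what can be promised under bandit feedback. A \emph{guarantee} is any monotone rule that bounds the regret, in all rounds and with high probability, in terms of how far the actions have been behind the leader. We prove that, up to universal constants, a guarantee is attainable if and only if it satisfies two explicit inequalities, and we give an algorithm that attains every such guarantee. The first inequality yields the minimax regret for arbitrary speeds of divergence. The second is an obstruction to adaptivity: not knowing the speed costs a factor $\Theta(\ln T)$. For instance, if the losses of $K$ actions diverge like $t^\beta$ with $1/2<\beta<1$, then the optimal regret at confidence $1-\delta$ is of order $KT^{1-\beta}\ln(1/\delta)$ when $\beta$ is known, and of order $(K+\ln T)T^{1-\beta}\ln(1/\delta)$ when it is not.
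\end{abstract}

\section{Introduction}

The \emph{adversarial bandit problem} \cite{ACFS} is the version of decision-theoretic online learning \cite{FS} in which the agent only gets feedback on its own choice. In each of $T$ rounds an adversary assigns losses to $K$ actions, and the agent picks one of the actions. Its \emph{regret} is the amount by which its cumulative loss exceeds that of the best action. At confidence $1-\delta$, for small $\delta$, the optimal worst-case regret is of order $\sqrt{KT\ln(1/\delta)}$ \cite{GL}.

One expects to do much better if some action pulls away from the rest. For full information, Van Erven, Gr\"unwald, Koolen and De Rooij \cite{AdaHedge} made this precise. Their AdaHedge algorithm is safe in the worst case, and has bounded regret if, counted from a suitable restart, the cumulative losses diverge like $\alpha t^\beta$ with $\beta>1/2$. Its successor FlipFlop competes with Follow-the-Leader \cite{FlipFlop}, so one algorithm has bounded regret for all speeds of divergence.

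For bandits, most work on easy data assumes stochastic losses \cite{BS,AC,Lee}, or more generally a gap that is present in every round up to a limited amount of corruption \cite{WL,ZS,DWZ}. The work closest to ours is that of Seldin and Slivkins \cite{SS}, who obtain expected regret $O(\ln^3T)$ when the cumulative losses diverge linearly. Pogodin and Lattimore \cite{PL} improve this asymptotically by almost a logarithmic factor. Each of these results treats one favourable case. They do not say what the best regret is for a general pattern of divergence, nor which patterns a single agent can exploit together. Questions of the last kind have been answered for full information \cite{Cover,FRS}, and for bandit bounds that favour some actions over others \cite{Lattimore}. We answer them for bandit bounds that depend on the divergence of the losses.

An example with two actions shows what is at stake. Suppose the second action quickly falls behind by $\gamma=T^{2/3}$. The agent must keep trying it, in case it recovers. For any one horizon $t$ between $T^{5/6}$ and $T$, it turns out that this can be done with regret of order $(t/\gamma)\ln(1/\delta)$, far below the worst case. Yet no agent achieves this for all these horizons together. The trailing action may recover at a rate of about $\gamma/(s\ln T)$ in round $s$. At no time is this advantage large enough for such a careful agent to use it, but over all rounds it adds up to more than $\gamma$.

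So there are two obstructions: the cost of trying out bad actions, and the threat of a slow comeback. Our main result is that there are no others. Each obstruction corresponds to one inequality, and a proposed regret bound can be attained, up to constants, exactly when it satisfies both. Finding the optimal regret for a family of easy instances thereby reduces to evaluating two sums.

\paragraph{Outline}
Section~\ref{sec:guarantees} states the characterisation. We prove that the two inequalities are sufficient in Section~\ref{sec:algorithm}, by means of an algorithm called FeeHedge, and that they are necessary in Section~\ref{sec:hard}. Section~\ref{sec:easy} derives minimax rates and the price of adaptation. The main technical lemma is proved in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} lists open problems. The remaining proofs are in the Additional Material.

\section{Attainable Guarantees}\label{sec:guarantees}

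\paragraph{Setting}
Fix $K\ge2$ and $T\ge2$. In round $t$ the adversary chooses $\ell_t\in[0,1]^K$, which may depend on the past. The agent chooses a probability vector $w_t$, draws $I_t\sim w_t$, and observes $y_t\in[0,1]$ with conditional mean $\ell_t^{I_t}$. This covers both the noiseless case $y_t=\ell_t^{I_t}$ and stochastic bandits, in which $\ell_t$ is constant. With $L_t^k=\sum_{s\le t}\ell_s^k$ and $L_t^*=\min_kL_t^k$, the regret is
\[
R_t=\sum_{s\le t}\ell_s^{I_s}-L_t^*.
\]
We write $\E_t$ for expectation given the past and $\ell_t$. Throughout,
\begin{equation}\label{eq:params}
n=1+\lceil\log_2T\rceil,\qquad 0<\delta\le\frac1{K(2n)^4},\qquad \kappa=2\ln(1/\delta).
\end{equation}

\paragraph{Profiles}
The \emph{record deficit} of action $k$ is the furthest it has ever been behind:
\[
D_t^k=\max_{s\le t}\,(L_s^k-L_s^*).
\]
Sort $D_t^1,\dots,D_t^K$, discard the smallest, and call the remaining values $\Gamma_t^1\le\dots\le\Gamma_t^{K-1}$. If one action leads all others by $\alpha t^\beta$, as in \cite{AdaHedge}, then $\Gamma_t^1\ge\alpha t^\beta$. But $\Gamma$ can also be large when the lead keeps changing hands.

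A \emph{profile} is an array $g=(g_t^i)$, for $0\le t\le T$ and $1\le i\le K-1$, that is nondecreasing in $i$ and satisfies $g_0^i=0$ and $0\le g_t^i-g_{t-1}^i\le1$. The array $\Gamma$ is always a profile. We call $g$ \emph{slow} if all its increments are at most $1/50$. We say that $h$ \emph{dominates $g$ through round $t$} if $h_s^i\ge g_s^i$ for all $i$ and all $s\le t$.

\paragraph{Guarantees}
A \emph{guarantee} assigns to each profile $g$ numbers $1\le\rho_1(g)\le\dots\le\rho_T(g)\le\infty$, such that $\rho_t(h)\le\rho_t(g)$ whenever $h$ dominates $g$ through round $t$. Thus more divergence never weakens the bound, and $\rho_t$ depends on the first $t$ rounds only. An agent \emph{attains} $\rho$ if, against every adversary,
\[
\Pr\big(R_t\le\rho_t(\Gamma)\text{ for all }t\le T\big)\ge1-\delta .
\]
Here $\Gamma$ is the profile that actually occurs, which may be random.

For $A\ge1$, we call $\rho$ \emph{$A$-admissible} if, for every slow profile $g$ and every $t\le T$,
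\begin{align}
\min\Big\{t,\ \sum_{s\le t}\sum_{i=1}^{K-1}\frac{\kappa}{\rho_t(g)+g_s^i}\Big\}&\le A\,\rho_t(g),\label{eq:explore}\\
\sum_{s\le t}\min\Big\{1,\frac{\kappa}{\rho_s(g)}\Big\}&\le A\,\big(\rho_t(g)+g_t^1\big).\label{eq:comeback}
\end{align}
The \emph{exploration inequality} \eqref{eq:explore} says that keeping watch over an action at distance $g$ costs about $\kappa/g$ per round. The \emph{comeback inequality} \eqref{eq:comeback} reflects that an agent who may lose only $\rho_s$ cannot exploit an advantage below about $\kappa/\rho_s$ per round. The advantages it passes up must not suffice to carry the runner-up far past the leader.

\begin{theorem}\label{thm:main}
Let $\rho$ be a guarantee.
\begin{enumerate}
\item[(a)] If some agent attains $\rho$, then $\rho$ is $5000$-admissible.
\item[(b)] If $\rho$ is $A$-admissible, then FeeHedge$(\rho,A)$ attains the guarantee $g\mapsto7000A^2\rho(g/50)$.
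\end{enumerate}
\end{theorem}

Part (a) uses only fixed loss sequences with Bernoulli observations, whereas part (b) holds for all adaptive adversaries. We have not tried to optimise the constants.

\section{The FeeHedge Algorithm}\label{sec:algorithm}

The algorithm works with estimates of the instantaneous regrets $r_t^k=w_t\cdot\ell_t-\ell_t^k$. We take
\[
\hat r_t^k=y_t\Big(1-\frac{\mathbf 1\{I_t=k\}}{w_t^k}\Big),\qquad v_t^k=\frac{1-w_t^k}{w_t^k},\qquad d=K-1.
\]
All we will use is that $v_t^k$ is known before $I_t$ is drawn, that $d\le K-1$ is a positive integer, and that
\begin{equation}\label{eq:estimates}
\E_t[\hat r_t^k]=r_t^k,\qquad \E_t[(\hat r_t^k)^2]\le v_t^k,\qquad w_t^kv_t^k\le1-w_t^k,\qquad \sum_kw_t^kv_t^k\le d.
\end{equation}

As in AdaHedge, time is divided into segments, and a budget is doubled at each restart. Here every action has its own segments and its own learning rate, and an action is also restarted when it falls far behind. Its budget will therefore track its record deficit. Several other ingredients are known. The bound on the mixability gap in terms of the weight outside a single action follows \cite{AdaHedge}. Multiplying the weights by per-action learning rates comes from \cite{BM,GSE}, the variance bonus from Exp3.P \cite{ACFS}, and the truncation of estimates from \cite{Catoni}.

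The new ingredient is a \emph{fee}: an artificial loss, charged in each round to all actions but one. The agent has negative regret with respect to an action that has fallen far behind, and the fees spend this surplus gradually. They convert a cumulative gap into a gap in every round, which allows a self-bounding argument in the style of \cite{GSE,ZS}. The comeback inequality is exactly what makes the fees affordable.

\begin{figure}[ht]
\hrule\smallskip
\noindent\textbf{Algorithm} FeeHedge$(\rho,A)$
\smallskip\hrule\smallskip
\noindent Set $\Delta_0=\Phi_0=0$, $\hat g_0=0$ and $b_0=50d\kappa$. For all $k$ set $b^k=b_0$, $q^k=1$ and $X^k=U^k=0$.

\noindent For $t=1,\dots,T$:
\begin{enumerate}
\item \emph{Estimate the profile.} Sort the budgets as $b^{(0)}\le\dots\le b^{(K-1)}$. For $i\ge1$ let
\[
\hat g_t^i=\min\big\{\hat g_{t-1}^i+\tfrac1{50},\ b^{(i)}+\Phi_{t-1}\big\}.
\]
\item \emph{Set the fee.} Let $f_t=\frac1{3A}\min\{1,\kappa/\rho_t(\hat g)\}$ and $\Phi_t=\Phi_{t-1}+f_t$. Pick an action $j_t$ with the smallest budget, and let $f_t^k=f_t\mathbf 1\{k\ne j_t\}$.
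\item \emph{Play.} Let $\eta^k=\kappa/b^k$, and draw $I_t$ from $w_t^k\propto\eta^kq^k$.
\item \emph{Truncate.} If $(\eta^k)^2v_t^k\le\frac1{50}$, let $u_t^k=(\eta^k)^2v_t^k$ and let $x_t^k$ be $\eta^k\hat r_t^k$ clipped to $[-1,1]$. Otherwise let $u_t^k=\frac1{50}$ and $x_t^k=0$.
\item \emph{Update.} Let $\mu_t=\sum_kw_t^ku_t^k/\eta^k$ and $\Delta_t=\Delta_{t-1}+\mu_t$. Let $\bar f_t=\sum_kw_t^kf_t^k$ and $c_t=20\mu_t-\bar f_t$. For all $k$,
\begin{gather*}
X^k\leftarrow X^k+x_t^k-\eta^kc_t,\qquad U^k\leftarrow U^k+u_t^k,\\
q^k\leftarrow q^k\exp\big(x_t^k-\eta^kc_t+6u_t^k-2\eta^kf_t^k\big).
\end{gather*}
\item \emph{Restart.} For each $k$ with $b^k<T$: if $U^k\ge\kappa$ or $X^k\le-5\kappa$ or $\Delta_t\ge b^k$, begin a new segment for $k$ by setting $b^k\leftarrow2b^k$, $q^k\leftarrow1$ and $X^k,U^k\leftarrow0$.
\end{enumerate}
\hrule
\end{figure}

Write $b_t^k$, $b_t^{(i)}$ and $\eta_t^k$ for the values used in round $t$. The quantity $\mu_t$ plays the role of the mixability gap. Since $u_t^k\le(\eta_t^k)^2v_t^k$ and $\eta_t^k\le1/(50d)$, we have
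\begin{equation}\label{eq:mu}
\mu_t\le\sum_k\frac{\kappa\,w_t^kv_t^k}{b_t^k}\le\frac1{50}.
\end{equation}
By induction, the last restart condition then ensures that
\begin{equation}\label{eq:invariant}
b_t^k>\Delta_{t-1}\qquad\text{for all $k$ and $t$.}
\end{equation}
(For budgets of at least $T$ this follows directly from \eqref{eq:mu}.) Each action has at most $n$ segments. The array $\hat g$ is a slow profile, because $b_t^{(i)}+\Phi_{t-1}$ is nondecreasing in both $t$ and $i$.

We compare both the agent and the actions to an analogue $M_t$ of the cumulative mix loss. Define
\[
M_t=\sum_{s\le t}(w_s\cdot\ell_s-c_s),\qquad \Phi_t^k=\sum_{s\le t}f_s^k,\qquad Q_t=\sum_{s\le t}(1-w_s^{j_s}).
\]
The following lemma, proved in Section~\ref{sec:proof}, does not depend on admissibility.

\begin{lemma}\label{lem:main}
With probability at least $1-\delta$, for all $t\le T$, all $k$ and all $\xi\in\{1,\frac12,\dots,2^{1-n}\}$,
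\begin{align}
M_t-L_t^k&\le10\Delta_t+3b_0+2\Phi_t^k-b_t^k,\label{eq:upper}\\
L_t^k-M_t&\le16b_t^k,\label{eq:lower}\\
\sum_{s\le t}(\ell_s^{I_s}-w_s\cdot\ell_s)&\le\xi Q_t+\kappa/\xi.\label{eq:sampling}
\end{align}
\end{lemma}

The term $-b_t^k$ in \eqref{eq:upper} is the surplus that pays for the fees. The first two bounds together show that the algorithm never underestimates the divergence by more than a constant factor.

\begin{lemma}\label{lem:profile}
On the event of Lemma~\ref{lem:main}, $\hat g$ dominates $\Gamma/50$ through round $T$.
\end{lemma}

\begin{proof}
Add \eqref{eq:lower} for action $k$ to \eqref{eq:upper} for the best action. By \eqref{eq:mu}, \eqref{eq:invariant} and $f_t\le1/3$,
\[
L_t^k-L_t^*\le16b_t^k+10\Delta_t+3b_0+2\Phi_t\le30\,(b_t^k+\Phi_{t-1}).
\]
The right-hand side is nondecreasing in $t$, so it also bounds $D_t^k$. Sorting gives $\Gamma_t^i/50\le b_t^{(i)}+\Phi_{t-1}$. As $\Gamma/50$ is slow, the claim follows by induction on $t$.
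\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Assume the event of Lemma~\ref{lem:main}, fix $t$, and put $\lambda=\rho_t(\hat g)$ and $\theta=200A^2\lambda$. Lemma~\ref{lem:profile} gives $\lambda\le\rho_t(\Gamma/50)$, so it suffices to prove $R_t\le7000A^2\lambda$. Since $R_t\le t$, we may assume $t>\theta$. The exploration inequality for $\hat g$ then implies
\begin{equation}\label{eq:usedexplore}
\sum_{s\le t}\sum_{i=1}^d\frac{\kappa}{\lambda+\hat g_s^i}\le A\lambda.
\end{equation}
In the first $\lceil\lambda\rceil$ rounds $\hat g_s^i\le\lambda$, so the sum is at least $d\kappa/2$. Hence $d\kappa\le2A\lambda$, and therefore
\begin{equation}\label{eq:small}
b_0\le100A\lambda,\qquad f_s\ge\frac{\kappa}{3A\max\{\kappa,\lambda\}}\ge\frac{\kappa}{6A^2\lambda}\ge\frac{33\kappa}\theta\quad\text{for all }s\le t.
\end{equation}

We first check that the fees are affordable. For $s\le t$, the comeback inequality gives $3\Phi_s\le\rho_s(\hat g)+\hat g_s^1\le\lambda+b_s^{(1)}+\Phi_s$, that is,
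\begin{equation}\label{eq:afford}
2\Phi_s\le\lambda+b_s^{(1)}.
\end{equation}
If $s\le t$ is the last round with $k\ne j_s$, then $\Phi_t^k\le\Phi_s$ and $b_s^{(1)}\le b_s^k\le b_t^k$. So $2\Phi_t^k\le\lambda+b_t^k$, which also holds if there is no such round. Now \eqref{eq:upper} yields
\begin{equation}\label{eq:mixregret}
M_t-L_t^*\le10\Delta_t+3b_0+\lambda.
\end{equation}

Next we bound $\Delta_t$. The rounds $s$ with $\Delta_{s-1}<\theta$ contribute at most $\theta+1$ in total. In any other round all budgets exceed $\theta\ge\lambda$ by \eqref{eq:invariant}, so \eqref{eq:afford} gives $\lambda+\hat g_s^i\le\lambda+b_s^{(i)}+\Phi_s\le3b_s^{(i)}$ for $i\ge1$. The coefficients $w_s^kv_s^k$ in \eqref{eq:mu} lie in $[0,1]$ and sum to at most $d$. Treating action $j_s$ separately, we find
\[
\mu_s\le\frac{\kappa(1-w_s^{j_s})}{\theta}+\sum_{i=1}^d\frac{\kappa}{b_s^{(i)}}
\le\frac{\kappa(1-w_s^{j_s})}{\theta}+\sum_{i=1}^d\frac{3\kappa}{\lambda+\hat g_s^i}.
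\]
By \eqref{eq:usedexplore} it follows that
\begin{equation}\label{eq:Delta}
\Delta_t\le\theta+1+\kappa Q_t/\theta+3A\lambda.
\end{equation}

Finally, since $1/T\le\kappa/\theta\le1$, we can apply \eqref{eq:sampling} with some $\xi\in[\kappa/(2\theta),\kappa/\theta]$. By \eqref{eq:small}, $\sum_{s\le t}\bar f_s\ge33\kappa Q_t/\theta$. Using \eqref{eq:mixregret} and then \eqref{eq:Delta}, we obtain
\begin{align*}
R_t&=\sum_{s\le t}(\ell_s^{I_s}-w_s\cdot\ell_s)+(M_t-L_t^*)+20\Delta_t-\sum_{s\le t}\bar f_s\\
&\le2\theta+30\Delta_t+3b_0+\lambda-32\kappa Q_t/\theta\\
&\le32\theta+30+390A\lambda+\lambda\ \le\ 7000A^2\lambda.\qedhere
\end{align*}
\end{proof}

\paragraph{Structured Feedback}
The proof used \eqref{eq:explore} only with the inner sum cut off at $i=d$, so better estimates give better bounds. Suppose there are unbiased loss estimates $\hat\ell_t^k$ whose second moments are at most known numbers $z_t^k$ with $\sum_kw_t^kz_t^k\le m$. The standard estimates have this property for linear bandits in dimension $m$, and for contextual bandits with $m$ arms and $K$ policies. For each action we may then use $y_t-\hat\ell_t^k$ with $v_t^k=2+2z_t^k$ whenever this makes $v_t^k$ smaller. Now \eqref{eq:estimates} holds with $d=\min\{2m+2,K-1\}$, and Theorem~\ref{thm:main}(b) holds with only $d$ terms in the inner sum of \eqref{eq:explore}.

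\section{Hard Instances}\label{sec:hard}

We turn to Theorem~\ref{thm:main}(a). In this section all loss sequences are fixed in advance and take values in $[\frac14,\frac34]$, observations are Bernoulli, and action $K$ always has loss $\frac12$. If $D_s^i\ge g_s^i$ for all $i<K$ and $s\le t$, then $\Gamma$ dominates $g$ through round $t$. We need a standard change of measure, proved in the Additional Material.

\begin{lemma}\label{lem:change}
Let two loss sequences differ only for one action on an interval $J$ of rounds, and there by at most $\sigma$. Let $P$ and $P'$ be the resulting distributions of play, and let $N$ count the plays of that action in $J$. Let $E$ be the intersection of an event determined before $J$ with either $\{N\le\nu\}$ or $\{N>\nu\}$. If $24\sigma^2\nu\le\kappa$ and $P'(E)\le\delta$, then $P(E)<1/(2n)\le1/4$.
\end{lemma}

For the exploration inequality we let a bad action suddenly become good, as Auer and Chiang \cite{AC} do for stochastic losses. We do so once for each scale of its deficit.

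\begin{lemma}\label{lem:explore}
Every attainable guarantee satisfies \eqref{eq:explore} with $A=4800$.
\end{lemma}

\begin{proof}
Fix a slow profile $g$ and a round $t$, and let $\lambda=\rho_t(g)$. We may assume $t\ge50\lambda$. Put $t_0=\lceil4\lambda\rceil\le5\lambda$, and for $i<K$ and $l\ge0$ define the intervals
\[
J_{i,l}=\{s:\ t_0<s\le t,\ \ 2^l\lambda\le\lambda+g_s^i<2^{l+1}\lambda\}.
\]
Call $J_{i,l}$ \emph{long} if $|J_{i,l}|\ge32\cdot2^l\lambda$. Because $g$ is slow, $|J_{i,0}|\ge44\lambda$, and for each $i$ all intervals before the last nonempty one are long. Hence
\begin{equation}\label{eq:long}
\sum_{s\le t}\frac1{\lambda+g_s^i}\le5+32+\sum_{l\text{ long}}\frac{|J_{i,l}|}{2^l\lambda}\le2\sum_{l\text{ long}}\frac{|J_{i,l}|}{2^l\lambda}.
\end{equation}

In the \emph{base sequence}, action $i<K$ has loss $\frac34$ in the first $t_0$ rounds, loss $\frac12+\eps_{i,l}$ on each long $J_{i,l}$, and loss $\frac12$ otherwise, where
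\[
\eps_{i,l}=2^{l+1}\lambda/|J_{i,l}|\le1/16.
\]
When $J_{i,l}$ begins, action $i$ trails action $K$ by an amount between $(2^{l+1}-1)\lambda$ and $2^{l+1}\lambda$. This exceeds $g_s^i$ for all $s\in J_{i,l}$. In rounds $s\le t_0$ it trails by $s/4\ge g_s^i$. So $\Gamma$ dominates $g$ through round $t$, and $R_t\le\lambda$ with probability at least $1-\delta$.

For a long $J_{i,l}$, let $N_{i,l}$ count the plays of $i$ in it, and define
\[
a_{i,l}=\min\Big\{\frac{\kappa}{600\eps_{i,l}},\ 2^l\lambda\Big\},\qquad E_{i,l}=\{\eps_{i,l}N_{i,l}\le a_{i,l}\}.
\]
Modify the base sequence by giving action $i$ loss $\frac12-4\eps_{i,l}$ on $J_{i,l}$. Record deficits never decrease, so $\Gamma$ still dominates $g$ through the end of $J_{i,l}$. At that time action $i$ leads action $K$ by at least $6\cdot2^l\lambda$, while on $E_{i,l}$ the agent leads action $K$ by at most $4\cdot2^l\lambda$. Its regret is then at least $2^{l+1}\lambda>\lambda$. Thus $E_{i,l}$ has probability at most $\delta$ under the modified sequence. By Lemma~\ref{lem:change} with $\sigma=5\eps_{i,l}$ and $\nu=a_{i,l}/\eps_{i,l}$, it has probability at most $1/4$ under the base sequence.

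On the base sequence $R_t\ge\sum\eps_{i,l}N_{i,l}$, where sums run over the long intervals. In particular $R_t>a_{i,l}$ with probability at least $3/4$. This forces $a_{i,l}<\lambda$, and hence $a_{i,l}=\kappa|J_{i,l}|/(1200\cdot2^l\lambda)$. Moreover, Markov's inequality for $\sum a_{i,l}\mathbf 1_{E_{i,l}}$ shows that $R_t\ge\frac12\sum a_{i,l}$ with probability at least $1/2$. Therefore $\sum a_{i,l}\le2\lambda$, and \eqref{eq:long} completes the proof.
\end{proof}

For the comeback inequality the change of measure runs the other way. The agent must at some point start to exploit a slowly recovering action, and we punish it in the period where it does so.

\begin{lemma}\label{lem:comeback}
Every attainable guarantee satisfies \eqref{eq:comeback} with $A=2600$.
\end{lemma}

\begin{proof}
Fix a slow profile $g$ and a round $t$. Abbreviate $\rho_s=\rho_s(g)$ and $\gamma=\rho_t+g_t^1$, and suppose that
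\[
\sum_{s\le t}\min\{1,\kappa/\rho_s\}>2600\gamma.
\]
Then $\rho_t<T$. Give actions $2,\dots,K-1$ loss $\frac34$ throughout, and give action $1$ loss $\frac34$ in the first $t_0=\lceil4g_t^1\rceil\le4\gamma$ rounds. Whatever action $1$ does afterwards, $\Gamma$ dominates $g$ through round $t$. So with probability at least $1-\delta$ we have $R_s\le\rho_s$ for all $s\le t$.

For $l\ge0$ let
\[
J_l=\{s:\ t_0<s\le t,\ \ 2^{l-1}<\rho_s\le2^l\},\qquad \eps_l=\tfrac1{216}\min\{1,\kappa2^{-l}\}.
\]
These are consecutive intervals, of which at most $n$ are nonempty. In the base sequence action $1$ has loss $\frac12-\eps_l$ on $J_l$. It thereby gains
\[
\sum_l\eps_l|J_l|\ge\frac1{432}\Big(\sum_{s\le t}\min\{1,\kappa/\rho_s\}-t_0\Big)>6\gamma
\]
on action $K$, and after round $t$ it leads action $K$ by more than $5\gamma$.

Let $N_l$ count the plays of action $1$ in $J_l$. If $\eps_lN_l\le2^l$ for all $l$, then the agent leads action $K$ by at most $\sum_{l:J_l\ne\emptyset}2^l<4\rho_t$, so that $R_t>\rho_t$. Let $E_l$ be the event that $l$ is the first index with $\eps_lN_l>2^l$. We have shown that, under the base sequence,
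\begin{equation}\label{eq:someperiod}
\sum_lP(E_l)\ge1-\delta.
\end{equation}

Now fix a nonempty $J_l$, and change the loss of action $1$ on $J_l$ to $\frac12+2\eps_l$. On $E_l$, at the last round $s$ of $J_l$, the agent trails action $K$ by more than
\[
2\cdot2^l-\sum_{l'<l}2^{l'}>2^l\ge\rho_s.
\]
So $E_l$ has probability at most $\delta$ under the modified sequence. Lemma~\ref{lem:change} applies with $\sigma=3\eps_l$ and $\nu=2^l/\eps_l$, because $24\sigma^2\nu=216\eps_l2^l\le\kappa$. It gives $P(E_l)<1/(2n)$, which contradicts \eqref{eq:someperiod}.
\end{proof}

Lemmas~\ref{lem:explore} and~\ref{lem:comeback} together prove Theorem~\ref{thm:main}(a).

\section{Easy Instances}\label{sec:easy}

We now apply Theorem~\ref{thm:main}. The calculations are in the Additional Material. The exploration inequality suggests measuring the difficulty of a profile by
\[
F_t(g)=\min_{\lambda\ge1}\Big\{\lambda+\sum_{s\le t}\sum_{i=1}^{K-1}\frac{\kappa}{\lambda+g_s^i}\Big\}.
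\]
This is the right measure if the agent knows which profile to expect.

\begin{corollary}\label{cor:known}
Let $g$ be a slow profile. Consider the guarantee that equals $\lambda$ for as long as $\Gamma$ dominates $g$, and $\infty$ afterwards. The infimum of the $\lambda\ge1$ for which it is attainable is $\Theta(\min\{T,F_T(g)\})$, with universal constants.
\end{corollary}

For $g_t^i=\alpha t^\beta$ with $\alpha\le1/50$ and $\beta\le1/2$ we get $F_T(g)=\Theta(\sqrt{K\kappa T})$, the worst-case rate. The condition $\beta>1/2$, which is sufficient in the analysis of AdaHedge, is therefore necessary here for any improvement.

If the profile is unknown, the comeback inequality adds a second term:
\[
H_t(g)=\max_{s\le t}\ \min\Big\{\sqrt{\kappa s},\ \frac{n\kappa s}{g_s^1}\Big\}.
\]

\begin{corollary}\label{cor:unknown}
With probability at least $1-\delta$, FeeHedge$(F+H,3)$ satisfies
\[
R_t=O\big(F_t(\Gamma)+H_t(\Gamma)\big)=O\big(F_t(\Gamma)\ln T\big)\qquad\text{for all }t\le T,
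\]
with universal constants. Conversely, if $T\to\infty$ with $K\kappa=T^{o(1)}$, then a guarantee $B\cdot F$ with $B\ge1$ is attainable only if $B=\Omega(\ln T)$.
\end{corollary}

This agent always has regret $O(\sqrt{K\kappa T})$. If $L_t^k-L_t^{k^*}\ge\alpha_kt$ for all $k\ne k^*$ and all $t\ge\tau$, its regret is $O(\sqrt{K\kappa\tau}+\kappa\ln T\sum_{k\ne k^*}1/\alpha_k)$. In both of these familiar bounds the term $H$ is absorbed by the others. It becomes visible at the intermediate speeds considered in \cite{AdaHedge}.

\begin{corollary}\label{cor:poly}
Fix $0<\alpha\le1/50$ and $1/2<\beta_0\le\beta_1<1$, and let $T\to\infty$ with $K\kappa=T^{o(1)}$. Let $B^*$ be the infimum of the $B\ge1$ for which the guarantee
\[
\rho_t(g)=\inf\Big\{\frac{B\kappa\,t^{1-\beta}}{\alpha}\ :\ \beta\in[\beta_0,\beta_1],\ \ g_s^1\ge\alpha s^\beta\text{ for all }s\le t\Big\}
\]
is attainable. Then $B^*=\Theta(K)$ if $\beta_0=\beta_1$, and $B^*=\Theta(K+\ln T)$ if $\beta_0<\beta_1$.
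\end{corollary}

A logarithmic penalty for an unknown exponent is familiar from nonparametric estimation \cite{Lepski}. In the present problem it is due to the bandit feedback, since with full information a lead of $\alpha t^\beta$ gives bounded regret without knowledge of $\beta$ \cite{FlipFlop}. The penalty is added to $K$ and does not multiply it, so adaptation is free once $K\ge\ln T$.

\section{Proof of Lemma~\ref{lem:main}}\label{sec:proof}

We start with a single round.

\begin{lemma}\label{lem:round}
For all $t$ and $k$ we have $\E_t[e^{\pm x_t^k}]\le\exp(\pm\eta_t^kr_t^k+u_t^k)$. Moreover, step 5 of the algorithm does not increase $\sum_kq^k$ in conditional expectation.
\end{lemma}

\begin{proof}
We drop the index $t$. If $x$ is $z$ clipped to $[-1,1]$, then $e^x\le1+z+z^2$ for every real $z$. With \eqref{eq:estimates} this proves the first claim when $(\eta^k)^2v^k\le1/50$. Otherwise $x^k=0$ and $u^k=1/50\ge\eta^k|r^k|$, so the claim holds again. In both cases $(\eta^kr^k)^2\le u^k$.

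Everything in the update except $x^k$ is known before $I_t$ is drawn. So the new value of $q^k$ has expectation at most $q^ke^{z^k}$, where
\[
z^k=\eta^kr^k+7u^k-20\eta^k\mu+\eta^k\bar f-2\eta^kf^k\le1.
\]
Hence $e^{z^k}\le1+z^k+(z^k)^2$. Recall that $u^k,\eta^k\le1/50$ and $20\mu,\bar f,f^k\le1$. By the Cauchy--Schwarz inequality,
\begin{align*}
(z^k)^2&\le5\Big((\eta^kr^k)^2+49(u^k)^2+(\eta^k)^2\big((20\mu)^2+\bar f^2+4(f^k)^2\big)\Big)\\
&\le10u^k+\frac{\eta^k}{10}\big(20\mu+\bar f+4f^k\big).
\end{align*}
Since $q^k$ is proportional to $w^k/\eta^k$ and $\sum_kw^kr^k=0$, the expected change in $\sum_kq^k$ is at most a positive multiple of
\[
\sum_k\frac{w^k}{\eta^k}\big(z^k+(z^k)^2\big)\le(7-20+10+2)\,\mu+(1-2+\tfrac12)\,\bar f\le0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
By Ville's inequality, a nonnegative supermartingale that starts at $a$ ever reaches $e^\kappa$ with probability at most $ae^{-\kappa}$. We apply this to three kinds of processes.

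First, fix an action $k$, one of its at most $n$ segments, and a sign. Whether a round belongs to this segment is known before the round begins. By Lemma~\ref{lem:round}, the exponential of the running sum of $\pm(x_s^k-\eta_s^kr_s^k)-u_s^k$ over the segment is a supermartingale that starts at $1$.

Second, consider $\sum_kq^k+Kn-S$, where $S$ is the total number of segments begun so far. This process starts at $Kn$ and is at least $\sum_kq^k$. It does not increase in expectation in step 5, and it does not increase in step 6.

Third, the variable $\ell_s^{I_s}-w_s\cdot\ell_s\in[-1,1]$ has conditional mean zero, and its conditional variance is at most $\E_s[(\ell_s^{I_s}-\ell_s^{j_s})^2]\le1-w_s^{j_s}$. So for each of the $n$ values of $\xi$, the process $\exp\big(\xi\sum_{s\le t}(\ell_s^{I_s}-w_s\cdot\ell_s)-\xi^2Q_t\big)$ is a supermartingale.

Except with probability $(2Kn+Kn+n)e^{-\kappa}\le4Kn\delta^2\le\delta$, all these processes stay below $e^\kappa$. We assume from now on that they do. This gives \eqref{eq:sampling} at once.

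Consider an initial part of a segment of action $k$, possibly the whole segment, with budget $b$ and learning rate $\eta=\kappa/b$. Let $Y$ and $\varphi$ be the sums of $r_s^k-c_s$ and of $f_s^k$ over this part. Let $X$, $U$ and $q$ be the values after its last update, before any restart. The first two kinds of processes give
\begin{equation}\label{eq:segment}
|\eta Y-X|\le U+\kappa,\qquad X+6U-2\eta\varphi=\ln q\le\kappa.
\end{equation}
Note that $M_t-L_t^k$ is the sum of $Y$ over the segment containing round $t$, cut off at $t$, and all earlier segments of $k$.

We first prove \eqref{eq:lower}. If $b<T$, then before the last round of the part we had $U<\kappa$ and $X>-5\kappa$. One round increases $U-X$ by at most $2$. So \eqref{eq:segment} gives $-\eta Y\le7\kappa+2\le8\kappa$, that is, $-Y\le8b$. If $b\ge T$, then $-Y\le2T\le8b$ trivially. The budgets of the segments sum to at most $2b_t^k$, which proves \eqref{eq:lower}.

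For \eqref{eq:upper}, the two parts of \eqref{eq:segment} give $\eta Y\le2\kappa-5U+2\eta\varphi$. In particular,
\begin{equation}\label{eq:anysegment}
Y\le2b+2\varphi.
\end{equation}
Call a completed segment \emph{profitable} if it ends with $U\ge\kappa$ or $X\le-5\kappa$. Such a segment satisfies
\begin{equation}\label{eq:profitable}
Y\le-3b+2\varphi.
\end{equation}
If $U\ge\kappa$, this follows from the bound on $\eta Y$ just derived. Otherwise $\eta Y\le X+U+\kappa\le-3\kappa$.

Among the segments of $k$ before the one containing round $t$, suppose the last unprofitable one has budget $b'$. It was ended by the third restart condition, so $b'\le\Delta_t$. Apply \eqref{eq:anysegment} to this segment, to all earlier ones and to the current one, and apply \eqref{eq:profitable} to those in between. The budgets of the latter sum to $b_t^k-2b'$, so
\[
M_t-L_t^k-2\Phi_t^k\le4b'-3(b_t^k-2b')+2b_t^k\le10\Delta_t-b_t^k.
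\]
If all earlier segments are profitable, the bound is instead $-3(b_t^k-b_0)+2b_t^k=3b_0-b_t^k$. In both cases \eqref{eq:upper} follows.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have characterised, up to universal constants, the high-probability regret bounds that a bandit algorithm can achieve in terms of record deficits. The exploration inequality determines how easy a single pattern of divergence is. The comeback inequality determines which patterns can be exploited together. FeeHedge attains everything that these two constraints allow.

Several questions remain. We have assumed that $\delta$ is small, as in \eqref{eq:params}, and the answer for expected regret may well be different. Our lower bounds use noisy observations. They also use that a guarantee stays in force after a deficit has been made up, and one could ask for a similar characterisation of bounds that lapse when the gap closes. Finally, for linear and contextual bandits we have only proved sufficiency. A matching exploration inequality would have to reflect the geometry of the action set.

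\appendix
\section{Additional Material}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
Stop the game at the end of $J$, or earlier if the agent selects the action for the $(\lfloor\nu\rfloor+1)$-th time in $J$, before it sees the outcome. The stopped history determines $E$. Its likelihood ratio $\Lambda=dP/dP'$ is a product of at most $\nu$ nontrivial factors. For Bernoulli means $p,p'\in[\frac14,\frac34]$ with $|p-p'|\le\sigma$, such a factor has conditional second moment
\[
1+\frac{(p-p')^2}{p'(1-p')}\le e^{6\sigma^2}
\]
under $P'$. Hence $\E'[\Lambda^2]\le e^{6\sigma^2\nu}\le e^{\kappa/4}=\delta^{-1/2}$. By the Cauchy--Schwarz inequality, $P(E)^2\le P'(E)\,\E'[\Lambda^2]\le\delta^{1/2}$. Finally, $\delta^{1/4}<1/(2n)$ by \eqref{eq:params}.
\end{proof}

For the corollaries we use that $F$ is a guarantee and that $F_t(g/50)\le50F_t(g)$. The minimising $\lambda$ in the definition of $F_t(g)$ is at most $F_t(g)$, so
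\begin{equation}\label{eq:F}
\frac{\kappa t}{F_t(g)+g_t^1}\le\sum_{s\le t}\sum_{i=1}^{K-1}\frac{\kappa}{F_t(g)+g_s^i}\le F_t(g).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:known}]
If the guarantee is attainable, then \eqref{eq:explore} at $t=T$ gives $\min\{T,F_T(g)\}\le5001\lambda$.

Conversely, $\lambda=T$ is always attainable. Put $\lambda'=F_T(g)$, and let $\rho_t(h)$ equal $\lambda'$ if $h$ dominates $g/50$ through round $t$, and $\infty$ otherwise. In the first case \eqref{eq:F} gives
\[
\frac{\kappa t}{\lambda'+h_t^1}\le\sum_{s\le t}\sum_{i}\frac{\kappa}{\lambda'+h_s^i}\le50\lambda'.
\]
This implies both \eqref{eq:explore} and \eqref{eq:comeback} with $A=50$. By Theorem~\ref{thm:main}(b), regret $O(\lambda')$ is attainable for as long as $\Gamma$ dominates $g$.
\end{proof}

Both logarithmic lower bounds come from profiles that level off.

\begin{lemma}\label{lem:plateau}
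Fix $1/2<a<a'<1$, and let $T\to\infty$ with $\kappa=T^{o(1)}$ and $\gamma=\Theta(T^a)$. Suppose that $\rho$ is attainable, and that some slow profile $g$ with $g_T^1\le\gamma$ satisfies $\rho_s(g)\le B\kappa s/\gamma$ for $T^{a'}\le s\le T$, where $B\ge1$. Then $B=\Omega(\ln T)$.
\end{lemma}

\begin{proof}
We may assume $B\le\ln T$. Then $\rho_T(g)\le\gamma\le T^{a'}$ for large $T$, and \eqref{eq:comeback} gives
\[
\sum_{T^{a'}\le s\le T}\frac{\gamma}{Bs}\le5000\cdot2\gamma.
\]
The left-hand side equals $(\gamma/B)\big((1-a')\ln T+O(1)\big)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unknown}]
The guarantee $\rho=F+H$ satisfies \eqref{eq:explore} with $A=1$ by \eqref{eq:F}. The same inequality gives $\sqrt{\kappa t}\le F_t(g)+g_t^1$. Since $\sum_{s\le T}1/s\le n$,
\[
\sum_{s\le t}\frac{\kappa}{\rho_s(g)}\le\sum_{s\le t}\Big(\sqrt{\frac\kappa s}+\frac{g_s^1}{ns}\Big)\le2\sqrt{\kappa t}+g_t^1\le3\big(\rho_t(g)+g_t^1\big).
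\]
So $\rho$ is $3$-admissible. As $\rho(g/50)\le50\rho(g)$, Theorem~\ref{thm:main}(b) gives the first bound. By \eqref{eq:F}, for each $s$ either $\kappa s\le2F_s(g)^2$ or $\kappa s\le2F_s(g)g_s^1$. Hence $H_t\le2nF_t$, which gives the second bound.

For the converse take $\gamma=T^{2/3}$, $g_s^1=\min\{s/50,\gamma\}$ and $g_s^i=s/50$ for $i\ge2$. For large $T$ and $s\ge T^{5/6}$,
\[
F_s(g)\le1+50K\kappa n+\kappa s/\gamma\le2\kappa s/\gamma,
\]
so Lemma~\ref{lem:plateau} applies with $2B$ in place of $B$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
If $g_s^1\ge\alpha s^\beta$ for all $s\le t$, then
\[
F_t(g)\le1+\frac{K\kappa t^{1-\beta}}{(1-\beta)\alpha},\qquad H_t(g)\le\frac{n\kappa t^{1-\beta}}{\alpha}.
\]
So $B^*=O(K+\ln T)$ by Corollary~\ref{cor:unknown}.

If $\beta_0=\beta_1=\beta$, let $\rho'_t(h)$ equal $K\kappa t^{1-\beta}/\alpha$ when $h_s^1\ge\alpha s^\beta/50$ for all $s\le t$, and $\infty$ otherwise. Then \eqref{eq:explore} holds with $A=50/(1-\beta)$. So does \eqref{eq:comeback}, because $\sum_{s\le t}\alpha s^{\beta-1}/K\le\alpha t^\beta\le50h_t^1$ whenever $\rho'_t(h)$ is finite. Theorem~\ref{thm:main}(b) now gives $B^*=O(K)$.

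For the lower bounds, suppose $\rho$ is attainable. First take $g_s^i=\alpha s^{\beta_0}$, which is slow. If $B\le K$, then for large $T$ we have $\rho_T(g)\le B\kappa T^{1-\beta_0}/\alpha\le\alpha T^{\beta_0}<T/5000$. So \eqref{eq:explore} gives
\[
\frac{(K-1)\kappa T}{2\alpha T^{\beta_0}}\le5000\,\frac{B\kappa T^{1-\beta_0}}{\alpha},
\]
and $B=\Omega(K)$.

If $\beta_0<\beta_1$, take instead $\gamma=\alpha T^{\beta_0}$ and $g_s^i=\min\{\alpha s,\gamma\}$. For every $t$ with $T^{\beta_0/\beta_1}\le t\le T$ there is a $\beta\in[\beta_0,\beta_1]$ such that $\alpha t^\beta=\gamma$. Then $g_s^1\ge\alpha s^\beta$ for all $s\le t$, so $\rho_t(g)\le B\kappa t/\gamma$. Lemma~\ref{lem:plateau} with $a=\beta_0$ and $a'=\beta_0/\beta_1$ gives $B=\Omega(\ln T)$.
\end{proof}

\end{document}
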